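# On Coverage with Solar-Powered Sensors That Never Communicate

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study activation scheduling for $n$ solar-powered sensors whose utility in each slot is a fixed monotone submodular function of the active set. Batteries may differ and may be used when partly charged. Harvests are arbitrary sequences fixed in advance, and energy comes in integer units, one per active slot. We first show that a simple randomized rule obtains, in expectation, at least $1/4$ of the offline optimum for all such utilities at once. A sensor following this rule knows nothing about the utility or the other sensors. It needs only a forecast of its own harvest over one recharge time. We then determine the cost of shorter forecasts. Suppose that batteries hold at most $B$ units and recharge within $T$ slots, and that $W$ slots of harvest are known ahead. The optimal competitive ratio is $(1+o(1))\ln R/\ln\ln R$ as $R=\min\{n,\,nB/W,\,T/W\}\to\infty$. The lower bound holds for centralized policies that know the utility, while the upper bound is attained without communication. The main tool is a Hardy–Littlewood type maximal inequality for submodular functions. For real-valued energy, the guarantees hold up to a further factor of 3, with $T$ doubled and $B$ rounded up.**

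***Index Terms*—Wireless sensor networks, multi-target coverage, energy harvesting, submodular functions, competitive analysis.**

## I. Introduction

A solar-powered sensor cannot stay active all the time, so a network must decide which sensors work in each slot. Tang et al. [1] measure the coverage of a slot by a submodular function and give a greedy $1/2$-approximation. Their schedule is computed centrally from the utility function. It assumes identical sensors, a known constant charging rate, and activation only from a full battery. They leave heterogeneous and partially recharged sensors open, and they treat random charging only briefly. Behind these questions is a more basic one: what must a sensor know in order to schedule itself well?

*Knowledge of the network:* When each sensor recharges at a constant rate, choosing a random phase is already a good schedule [4]–[6]. The reason is that the optimum cannot use a sensor more often than the random schedule does. This reason disappears when harvests vary over time and between sensors. A well-lit sensor should then save energy for the slots in which its shaded neighbors are empty. It seems that it must know both their harvests and their coverage regions.

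*Knowledge of the weather:* The measurements in [1] indicate that harvests can be predicted for about two hours in sunny weather. A longer prediction is hard to obtain, so we would like to know how much a limited forecast costs.

We show that the first kind of knowledge is worth only a constant factor given a long enough forecast, and nothing to leading order given a very short one. We also determine the worth of the second kind. The following results are for integer energy units and a monotone submodular utility that does not change over time.

1) *A constant factor without coordination:* Each sensor spends each unit of energy at a uniformly random slot between its arrival and the time newer energy would displace it. With a forecast of one recharge time, this obtains $1/4$ of the offline optimum in expectation. For comparison, a centralized polynomial-time algorithm with full information cannot beat $1-1/e$ unless P = NP [6].

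2) *The optimal dependence on the forecast:* With $R=\min\{n,nB/W,T/W\}$, the best competitive ratio is $(1+o(1))\ln R/\ln\ln R$ as $R\to\infty$. This value is the same for centralized policies and for sensors that neither communicate nor know the utility. In particular, with no forecast and no bound on the recharge time, a randomly chosen duty cycle is asymptotically optimal.

To our knowledge, no earlier communication-free schedule has a constant guarantee for arbitrary time-varying harvests, and the optimal online ratio was not known.

**TABLE I. Notation**

| Symbol | Meaning |
|---|---|
| $n$, $L$ | Bound on the number of sensors; number of slots |
| $B_v\le B$ | Battery capacity of sensor $v$ |
| $h_v(t)$, $H_v(t)$ | Harvest in slot $t$; total harvest up to slot $t$ |
| $T$, $W$ | Bound on the recharge time; forecast length |
| $N$ | $nB$, a bound on the total storage |
| $I_k$ | Window of token $k$ |
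| $U$ | Utility function |

## II. Problem Formulation

### A. Network Model

There is a set $V$ of at most $n$ sensors, and time consists of the slots $[L]=\{1,\dots,L\}$. We write $A_t$ for the set of sensors active in slot $t$. An *interval* is a set of consecutive slots. For a vector $x$ indexed by slots, $x(I)=\sum_{t\in I}x(t)$.

### B. Recharging and Discharging Model

Sensor $v$ has an integer capacity $1\le B_v\le B$. It harvests an integer amount $h_v(t)\ge0$ at the start of slot $t$, and its initial charge is included in $h_v(1)$. Put $H_v(t)=h_v([1,t])$. An active slot costs one unit. We omit the index $v$ on harvests and schedules when only one sensor is involved.

If the sensor spends $x(t)$ in slot $t$, its battery level satisfies
$$b(1)=\min\{B_v,h(1)\},\qquad b(t+1)=\min\{B_v,\ b(t)-x(t)+h(t+1)\}.$$
A vector $x\ge0$ is *feasible* if $x(t)\le b(t)$ for all $t$. Actual schedules have $x(t)\in\{0,1\}$, and fractional ones are used as an aid.

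The *recharge bound* $T$ states that $H_v(t+T)-H_v(t)\ge B_v$ for all $v$ and all $1\le t\le L-T$. We allow $T=\infty$, which imposes nothing. No other assumption is made on the harvests.

Number the units harvested by $v$ as $k=1,2,\dots$ and call them *tokens*. The *window* of token $k$ is the interval
$$I_k=\{t\in[L]:\ H(t)-B_v<k\le H(t)\}.$$
It lasts from the arrival of the token until $B_v$ newer tokens have arrived. Tokens with empty windows are ignored. Every window has at most $T$ slots. Each slot lies in at most $B_v$ windows of $v$, and hence in at most $N=nB$ windows of the whole network.

*Lemma 2.1:* For each sensor $v$, the following hold.

(i) A vector $x\ge 0$ is feasible if and only if, for all $s\le t$,
$$x([1,t])\le H(t)\quad\text{and}\quad x([s,t])\le B_v+H(t)-H(s).\tag{1}$$
This part also holds for real capacities and harvests.

(ii) The active slots of a feasible schedule can be assigned distinct tokens whose windows contain them. Conversely, if each token picks at most one slot of its window, then being active in the picked slots is feasible.

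(iii) Let $x$ be feasible, and call token $k$ *drained* if $x(t)=b(t)$ for some $t\in I_k$. For any interval $C$, at most $x(C)$ drained tokens have their window inside $C$.

*Proof:* See the Appendix. ■

### C. Utility Functions

The utility $U:2^V\to\mathbb R_{\ge0}$ is monotone and submodular, with $U(\emptyset)=0$. It is the same in every slot. An example from [1] is the expected number of targets detected when each active sensor detects each target independently with some probability.

Write $U(v\mid S)=U(S\cup\{v\})-U(S)$. If $K$ is a set of objects that belong to sensors, such as tokens, then $U(K)$ denotes the utility of the set of their owners. This is again monotone and submodular in $K$.

We use one standard fact. If a random subset $S'\subseteq S$ contains each element with probability at least $\gamma$, with arbitrary correlations, then
$$\mathbb E\,U(S')\ge\gamma\,U(S).\tag{2}$$
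To see this, order $S$ and note that $U(S')\ge\sum_{i\in S'}U(i\mid\text{the elements of }S\text{ before }i)$.

### D. Problem Statement

Let $\mathrm{OPT}$ be the maximum of $\sum_tU(A_t)$ over feasible schedules. Let $\mathrm{ALG}$ be the expected value of this sum under a given randomized policy.

All policies know $n,B,T,W$ and $L$. A policy has *forecast* $W\ge1$ if in slot $t$ it knows the harvests only up to slot $t+W-1$. Thus $W=1$ means no forecast. We consider two kinds of policy.

- A *centralized* policy knows $U$ and sees the capacities and forecasts of all sensors.
- In a *local* policy, each sensor sees only its own capacity, its own harvest and forecast, and private random bits. It does not know $U$.

A policy has *ratio* $c$ if $\mathrm{OPT}\le c\cdot\mathrm{ALG}$ on all instances with parameters $n,B,T$, for every $L$. The harvests are fixed before the random bits are drawn.

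*Theorem 2.2:* Let $R=\min\{n,\ nB/W,\ T/W\}$.

(i) If $W\ge T$, there is a local policy with ratio 4. If $W\ge nB$, there is one with ratio 5.

(ii) As $R\to\infty$, the best ratio of a local policy and the best ratio of a centralized policy are both $(1+o(1))\ln R/\ln\ln R$. The $o(1)$ term is bounded by a function of $R$ alone.

Section III proves the lower bound, and Section IV proves the upper bounds.

## III. Hardness of the Problem

The difficulty is that the network does not know how long a charge must last. The same mechanism drives the single-resource lower bound of Balseiro, Kroer and Kumar [12]. We need a version that allows a forecast and gives the exact leading constant.

*Theorem 3.1:* Every centralized randomized policy with forecast $W$ has ratio at least $(1-o(1))\ln R/\ln\ln R$. This holds even for the multi-target detection utility, with all sensors recharged at the same moments.

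*Proof:* Let $R$ be large, and put
$$\kappa=\lceil\ln\ln R\rceil,\qquad M=2\kappa^3\lceil\ln R\rceil,\qquad m=\lfloor\log_MR\rfloor,\qquad \Lambda=WM^m.$$
Then $m=(1-o(1))\ln R/\ln\ln R$ and $M-\kappa\ge m\kappa^3$.

Since $\Lambda\le WR\le n\min\{B,W\}$, we can choose at most $n$ sensors whose capacities are at most $\min\{B,W\}$ and sum to $\Lambda$. For $1\le j\le m$, let $\ell_j=WM^j$ and $n_j=M^{m-j}$, so that $\ell_jn_j=\Lambda$. Put $\ell_0=0$.

For each $i\le m$, create $\kappa^in_i$ targets. Every sensor detects each of them with probability $\delta_i=1/(\kappa n_i)$. The utility of $a$ active sensors is
$$u(a)=\sum_{i=1}^m\kappa^in_i\bigl(1-(1-\delta_i)^a\bigr).$$
The $i$th term is at most $\min\{\kappa^{i-1}a,\ \kappa^in_i\}$. Since $1-(1-\delta)^a\ge\delta a-(\delta a)^2/2$, we also have $u(n_j)\ge(1-1/\kappa)\kappa^{j-1}n_j$.

Divide time into phases with independent types in $\{1,\dots,m\}$, where $\Pr[\text{type}\ge j]=\kappa^{1-j}$. A phase of type $j$ has $\ell_j$ slots. Each sensor harvests $B_v$ in the first slot of a phase and nothing in the other slots. The recharge bound holds because $\ell_m\le T$.

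*The optimum.* In a phase of type $j$, list the $\Lambda$ units sensor by sensor and deal them cyclically to the $\ell_j$ slots. Since $B_v\le\ell_j$, each slot receives $n_j$ distinct sensors. The phase earns $g_j=\ell_ju(n_j)\ge(1-1/\kappa)\kappa^{j-1}\Lambda$. Type $j$ has probability at least $(1-1/\kappa)\kappa^{1-j}$, so the expected gain per phase is at least $(1-1/\kappa)^2m\Lambda$.

*The policy.* Condition on its random bits and on the types of the earlier phases. Let $a_s$ be the number of sensors it activates in the $s$th slot of the current phase if the type is $m$. Set $a_s=0$ for $s>\ell_m-W$ and for slots beyond $L$. Then $\sum_sa_s\le\Lambda$.

If the type is $j$, the forecast does not reveal the end of the phase during its first $\ell_j-W$ slots. The policy therefore activates $a_s$ sensors in those slots. Its expected gain in the phase is at most
$$\sum_{j=1}^m\kappa^{1-j}\sum_{\ell_{j-1}<s\le\ell_j}u(a_s)\;+\;W\sum_{i=1}^m\kappa^in_i .$$
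In the $j$th inner sum, use $u(a)\le\frac{\kappa^{j}}{\kappa-1}a+\sum_{i>j}\kappa^in_i$. Since $\ell_jn_i=\Lambda M^{j-i}$, the gain is at most
$$\frac{\kappa\Lambda}{\kappa-1}+\bigl((m-1)\kappa+1\bigr)\Lambda\sum_{d\ge1}\Bigl(\frac\kappa M\Bigr)^d\le\frac{\kappa\Lambda}{\kappa-1}+\frac{m\kappa^2\Lambda}{M-\kappa}\le\frac{\kappa+1}{\kappa-1}\Lambda .$$

Let $\tau\ge L/\ell_m$ be the number of phases that start in $[L]$. Whether a phase starts in $[L]$ depends only on the earlier types, and only the last phase can be cut short. Averaging over the types gives
$$\mathbb E[\mathrm{ALG}]\le\mathbb E[\tau]\,\frac{\kappa+1}{\kappa-1}\Lambda,\qquad \mathbb E[\mathrm{OPT}]\ge\mathbb E[\tau]\,(1-1/\kappa)^2m\Lambda-\max_jg_j .$$
Letting $L\to\infty$ shows that the ratio is at least $(1-O(1/\kappa))m$. ■

## IV. Scheduling Scheme

### A. A Maximal Inequality for Submodular Functions

For any randomized schedule, define
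$$f_t=\mathbb E\,U(A_t),\qquad f=\sum_tf_t,\qquad p_v(t)=\mathbb E\,U(v\mid A_t).$$
Thus $f$ is the value of the schedule. We call $p_v(t)\ge0$ the *price* of $v$ in slot $t$. Monotonicity and submodularity give
$$U(S)\le f_t+\sum_{v\in S}p_v(t)\qquad\text{for all }S\subseteq V\text{ and }t\in[L].\tag{3}$$

Suppose that $A_t$ consists of the owners of those events, in an independent family, that occur. Let event $i$ have owner $v_i$ and probability $x_i$. Reveal the events in order. The expected increase in utility due to event $i$ is at least $x_ip_{v_i}(t)$, so
$$\sum_ix_i\,p_{v_i}(t)\le f_t.\tag{4}$$

Inequality (3) bounds $\mathrm{OPT}$ by prices in the slots that the optimum uses. Inequality (4) controls prices in the slots that the policy uses. These slots may be very different. The next lemma bridges the gap: each price in (3) may be replaced by an average over an interval around its slot, with a different interval for every activation.

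Let $O$ be a finite set of *jobs*. Job $k$ has an owner $v_k$, a slot $t_k$, and an interval $C_k\subseteq[L]$ containing $t_k$. Define
$$\mathrm{val}(O)=\sum_tU(\{k\in O:t_k=t\}).$$
Given a probability distribution $\pi_k$ on $C_k$, put $q_k=\sum_s\pi_k(s)\,p_{v_k}(s)$.

*Lemma 4.1:* Let $f_t$ and $p_v(t)$ be any nonnegative numbers satisfying (3).

(a) If every $\pi_k$ is uniform on $C_k$, then
$$\mathrm{val}(O)\le3f+2\sum_kq_k .$$

(b) If $\pi_k(s)\le\Gamma/|C_k|$ for all $k$ and $s$, then for every $\varepsilon\in(0,1)$,
$$(1-\varepsilon)^2\,\mathrm{val}(O)\le\frac{2\Gamma}{\varepsilon^2}f+\sum_kq_k .$$

In (b), the parameter $\Gamma$ does not multiply the prices. This is what produces the factor $\ln\ln R$ in Theorem 2.2.

*Proof of (a):* Suppose first that every $t_k$ is an endpoint of $C_k$. Call $k$ *forward* if $t_k$ is the left endpoint, and *backward* otherwise.

Scan the forward jobs in nondecreasing order of $t_k$. Accept $k$ if its marginal utility, given the previously accepted jobs whose intervals contain $t_k$, is at least $2q_k$. Let $K_t^+$ be the set of accepted jobs whose intervals contain $t$.

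Take $k\in K^+_t$. Any member of $K_t^+$ accepted before $k$ has an interval that starts no later than $t_k$ and contains $t\ge t_k$. That interval therefore contains $t_k$. Adding the members of $K^+_t$ in order of acceptance and using submodularity gives
$$U(K_t^+)\ge2\sum_{k\in K_t^+}q_k .$$
Since $q_k$ is the average price over $C_k$,
$$P^+:=\sum_t\sum_{k\in K_t^+}p_{v_k}(t)=\sum_t\sum_{k\in K_t^+}q_k .$$
By (3), $2P^+\le\sum_tU(K_t^+)\le f+P^+$. Hence $P^+\le f$.

Treat the backward jobs separately in the same way, with time reversed. This gives sets $K_t^-$ with $P^-\le f$. Put $K_t=K_t^+\cup K_t^-$. A job $k$ with $t_k=t$ either belongs to $K_t$ or satisfies $U(k\mid K_t)<2q_k$. Therefore
$$\mathrm{val}(O)\le\sum_tU(K_t)+2\sum_kq_k\le f+P^++P^-+2\sum_kq_k\le3f+2\sum_kq_k .$$

For the general case, replace each slot by $D$ consecutive copies with the same $f_t$ and the same prices. Replace job $k$ by $D$ jobs, one in each copy of $t_k$. Give each of them the interval formed by all copies of the slots of $C_k$. This multiplies $\mathrm{val}(O)$, $f$ and $\sum_kq_k$ by $D$.

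Let $\bar p$ be the largest price. Consider a new job in slot $t$ with interval $[a,b]$, which has at least $D$ slots. The intervals $[a,t]$ and $[t,b]$ cover $[a,b]$ and overlap only in $t$. One of them therefore has average price at most $q_k+\bar p/D$, and we use that one. The endpoint case gives
$$D\,\mathrm{val}(O)\le3Df+2D\sum_kq_k+2|O|\bar p .$$
Divide by $D$ and let $D\to\infty$. ■

*Proof of (b):* Let $d_k$ be the power of two in $[\,|C_k|/\varepsilon,\ 2|C_k|/\varepsilon)$. Choose $\sigma$ uniformly from $\{0,\dots,\max_kd_k-1\}$. For each power of two $d$, the *cells of scale $d$* are the sets $(\sigma+id,\ \sigma+(i+1)d\,]\cap[L]$ with $i\in\mathbb Z$.

Call $k$ *good* if $C_k$ lies in a single cell $Q_k$ of scale $d_k$. This has probability at least $1-\varepsilon$. By (2), we can fix $\sigma$ so that the set $O'$ of good jobs satisfies $\mathrm{val}(O')\ge(1-\varepsilon)\mathrm{val}(O)$.

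Scan the good jobs in nonincreasing order of $d_k$. When $k$ is reached, the cell of each earlier job either contains $Q_k$ or is disjoint from it. Let $w_k$ be the marginal utility of $k$ given the previously accepted jobs whose cells contain $Q_k$. Accept $k$ if $(1-\varepsilon)w_k\ge q_k$.

Let $K_s$ be the set of accepted jobs whose cells contain $s$. Then $U(K_s)=\sum_{k\in K_s}w_k$. A rejected job has $U(k\mid K_{t_k})\le w_k<q_k/(1-\varepsilon)$. Hence
$$\mathrm{val}(O')\le\sum_{k\text{ accepted}}w_k|Q_k|+\frac1{1-\varepsilon}\sum_kq_k.\tag{5}$$

By submodularity, every $K'\subseteq K_s$ satisfies $U(K')\ge\sum_{k\in K'}w_k$. Apply (3) to the jobs of $K_s$ with $w_k>p_{v_k}(s)$. Writing $z^+=\max\{z,0\}$, we get
$$f_s\ge\sum_{k\in K_s}\bigl(w_k-p_{v_k}(s)\bigr)^+ .$$
Now $\pi_k(s)\le\Gamma/|C_k|\le2\Gamma/(\varepsilon|Q_k|)$. Summing over $s$ therefore gives
$$f\ge\sum_{k\text{ accepted}}\frac{\varepsilon|Q_k|}{2\Gamma}\sum_s\pi_k(s)\bigl(w_k-p_{v_k}(s)\bigr)\ge\frac{\varepsilon^2}{2\Gamma}\sum_{k\text{ accepted}}w_k|Q_k| .$$
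The last step uses $w_k-q_k\ge\varepsilon w_k$. Substituting into (5) and multiplying by $1-\varepsilon$ proves (b). ■

We need one further bound, for energy that is spent very slowly. Suppose that $y_v(t)\ge0$, that $\sum_vy_v(t)\le1$ for every $t$, and that each $v$ owns at most $y_v([L])$ jobs of $O$. Applying (3) to singletons gives
$$\mathrm{val}(O)\le\sum_{v,t}y_v(t)\,U(\{v\})\le f+\sum_{v,t}y_v(t)\,p_v(t).\tag{6}$$

In the rest of this section we fix an optimal schedule. By Lemma 2.1(ii), we may regard its activations as jobs indexed by distinct tokens $k$, with $t_k\in I_k$. We will split these jobs into groups, using the subadditivity of $\mathrm{val}$.

### B. Long Forecasts

When token $k$ arrives, its sensor can read $\min\{|I_k|,W\}$ from the forecast. The following scheme can thus be run with $D=\infty$ if $W\ge T$, and with $D=N$ if $W\ge N$.

> **Algorithm 1** Uniform Window Scheme (at each sensor)
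>
> **Input:** A cutoff $D\in\{N,\infty\}$.
>
> 1. When token $k$ arrives, independently pick one of the first $\min\{|I_k|,D\}$ slots of $I_k$, uniformly at random.
> 2. Be active in every slot picked by some token.

The schedule is feasible by Lemma 2.1(ii).

*Theorem 4.2:* For $D=\infty$, Algorithm 1 satisfies $\mathrm{ALG}\ge\frac{1-e^{-3/2}}3\mathrm{OPT}\ge\mathrm{OPT}/4$. For $D=N$, it satisfies $\mathrm{ALG}\ge\frac{1-e^{-2}}4\mathrm{OPT}\ge\mathrm{OPT}/5$.

*Proof:* Let $\pi_k$ be the distribution of the slot picked by token $k$. For $z\in[0,1]$, consider the schedule that keeps each token independently with probability $z$. Let $G(z)$ be its value, and use its prices to define $q_k$. Then $G$ is a polynomial with $G(0)=0$ and $G(1)=\mathrm{ALG}$.

The expected utility of slot $t$ is multilinear in the probabilities $z\pi_k(t)$. Its partial derivative in the $k$th probability is the expected marginal utility of $v_k$ given the other tokens. This is at least $p_{v_k}(t)$. Hence $G'(z)\ge\sum_kq_k$, where the sum is over all tokens.

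Apply Lemma 4.1(a), with $C_k=I_k$, to the jobs with $|I_k|\le D$. For $D=\infty$ these are all the jobs, so $\mathrm{OPT}\le3G(z)+2G'(z)$.

For $D=N$, apply (6) to the remaining jobs, taking $y_v$ to be the sum of $\pi_k$ over those owned by $v$. Each of these $\pi_k$ is at most $1/N$, and each slot lies in at most $N$ windows. So $\sum_vy_v(t)\le1$, and we obtain $\mathrm{OPT}\le4G(z)+2G'(z)$.

An inequality $\mathrm{OPT}\le aG+2G'$ says that $(e^{az/2}G)'\ge e^{az/2}\,\mathrm{OPT}/2$. Integrating over $[0,1]$ gives $G(1)\ge(1-e^{-a/2})\mathrm{OPT}/a$. ■

This proves Theorem 2.2(i).

### C. Short Forecasts

Now suppose that, when token $k$ arrives, its sensor has only an integer estimate $e_k\ge1$ with
$$e_k\le\min\{|I_k|,N\}\le\Delta\, e_k,\tag{7}$$
for a known $\Delta\ge1$. A forecast $W\le\min\{T,N\}$ supplies $e_k=\min\{|I_k|,W\}$ with $\Delta=\min\{T,N\}/W$. Any other predictor satisfying (7) may also be used.

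> **Algorithm 2** Random Scale Scheme (at each sensor)
>
> **Input:** An integer $\Gamma\ge2$ and $J=\lceil\log_\Gamma\Delta\rceil$.
>
> 1. When token $k$ arrives, independently pick $j\in\{0,\dots,J\}$ uniformly at random.
> 2. Pick uniformly one of the $s_{kj}=\min\{\Gamma^je_k,N\}$ consecutive slots that begin with the current slot.
> 3. When the picked slot is reached, be active if it belongs to $I_k$.

The test in step 3 uses only harvests already received. The schedule is feasible by Lemma 2.1(ii).

*Theorem 4.3:* Under (7), for every $\varepsilon\in(0,1)$, Algorithm 2 has ratio
$$(1-\varepsilon)^{-2}\bigl(2\Gamma/\varepsilon^2+\lceil\log_\Gamma\Delta\rceil+2\bigr).$$

*Proof:* For token $k$, take the largest $j$ with $s_{kj}\le|I_k|$. Such a $j$ exists by (7). Let $\pi_k$ be uniform on the first $s_{kj}$ slots of $I_k$. The token activates its sensor in slot $t$ with probability at least $\pi_k(t)/(J+1)$. Thus (4) gives
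$$\sum_kq_k\le(J+1)f .$$

If $|I_k|\le N$, then $s_{kj}\ge|I_k|/\Gamma$. For $j<J$, this follows from $|I_k|<s_{k,j+1}\le\Gamma s_{kj}$. For $j=J$, it follows from (7). So Lemma 4.1(b) applies to these jobs with $C_k=I_k$.

If $|I_k|>N$, then $j=J$ and $s_{kj}=N$ by (7). So (6) applies to these jobs, as in the proof of Theorem 4.2.

Adding the two bounds gives $(1-\varepsilon)^2\mathrm{OPT}\le(2\Gamma/\varepsilon^2+1)f+\sum_kq_k$, and the theorem follows. ■

### D. No Forecast

When $W<B$, the quantity $nB/W$ can be much larger than $n$. To remove the dependence on $B$, we randomize the spending rate of the whole sensor.

> **Algorithm 3** Random Duty Cycle Scheme (at each sensor)
>
> **Input:** An integer $\Gamma\ge2$, $J=\lceil\log_\Gamma n\rceil$, and the rates $\mu_j=\Gamma^{-j}$.
>
> 1. Pick $j$ uniformly from the list $(0,0,1,2,\dots,J)$. Independently pick $\theta$ uniformly from $[0,1)$.
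> 2. Simulate the fractional schedule $y^j(t)=\min\{\mu_j,b^j(t)\}$, where $b^j$ is the battery level under $y^j$.
> 3. Be active in slot $t$ if $\lfloor\theta+y^j([1,t])\rfloor>\lfloor\theta+y^j([1,t-1])\rfloor$.

Given $j$, the sensor is active in slot $t$ with probability $y^j(t)$. It is active at most $\lceil y^j(I)\rceil$ times in any interval $I$. The right-hand sides in (1) are integers, so the schedule is feasible.

*Lemma 4.4:* Let $j<J$, and let $C$ be a maximal interval on which $y^{j+1}=\mu_{j+1}$. Then $y^j(C)\ge\mu_{j+1}|C|$.

*Proof:* See the Appendix. ■

*Theorem 4.5:* For every $\varepsilon\in(0,1)$, Algorithm 3 has ratio
$$(1-\varepsilon)^{-2}\bigl(2\Gamma/\varepsilon^2+\lceil\log_\Gamma n\rceil+3\bigr).$$

*Proof:* The sensors act independently, so (4) gives
$$\sum_{v,t}\Bigl(y_v^0(t)+\sum_{j=0}^Jy_v^j(t)\Bigr)p_v(t)\le(J+2)f.\tag{8}$$
Define the *class* of job $k$ to be the largest $j$ such that $y^j_{v_k}(t)<\mu_j$ for some $t\in I_k$. If there is no such $j$, the class is $-1$. A token of class $j\ge0$ is drained by $y^j$ in the sense of Lemma 2.1(iii). Fix a sensor and consider its jobs.

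*Case 1: class $-1$.* Here $y^0(t_k)=1$. Take $C_k=\{t_k\}$, with $\pi_k$ the point mass. The jobs of one sensor occupy distinct slots, so these $\pi_k$ sum to at most $y^0$.

*Case 2: class $j$ with $0\le j<J$.* Here $y^{j+1}=\mu_{j+1}$ throughout $I_k$. Let $C_k\supseteq I_k$ be the maximal interval with this property, and put $\pi_k(s)=y^j(s)/y^j(C_k)$ for $s\in C_k$. By Lemma 4.4,
$$\pi_k(s)\le\frac{\mu_j}{\mu_{j+1}|C_k|}=\frac\Gamma{|C_k|}.$$
By Lemma 2.1(iii), at most $y^j(C)$ jobs of class $j$ receive any given interval $C$. Distinct maximal intervals are disjoint. Hence the distributions $\pi_k$ of class $j$ sum to at most $y^j$.

*Case 3: class $J$.* By Lemma 2.1(iii), the sensor has at most $y^J([L])$ such jobs. Also $\sum_vy^J_v(t)\le n\mu_J\le1$. So (6) applies with $y_v=y_v^J$.

Apply Lemma 4.1(b) once to all jobs in Cases 1 and 2, over all sensors. Add the bound for Case 3. The price terms total at most the left side of (8). Hence
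$$(1-\varepsilon)^2\mathrm{OPT}\le(2\Gamma/\varepsilon^2+1)f+(J+2)f.\qquad■$$

*Proof of Theorem 2.2(ii):* Let $R$ be large. If $R=n$, run Algorithm 3. Otherwise $R=\min\{T,N\}/W$, and we run Algorithm 2 with $\Delta=R$. Take
$$\varepsilon=\frac1{\ln\ln R},\qquad\Gamma=\Bigl\lceil\frac{\ln R}{(\ln\ln R)^4}\Bigr\rceil .$$
Then $2\Gamma/\varepsilon^2=o(\ln R/\ln\ln R)$ and $\log_\Gamma R=(1+o(1))\ln R/\ln\ln R$. Theorems 4.3 and 4.5 give the upper bound with a local policy. Theorem 3.1 gives the lower bound for centralized policies, which include the local ones. ■

## V. Discussion on Other Charging Models

*Real-valued energy.* Now allow real capacities $B_v\ge1$ and real harvests. This includes the model of [1] with an integer recharge-to-discharge ratio $\rho\ge1$: take $B_v=1$, a full initial battery, and a harvest of $1/(\rho+1)$ per slot.

*Theorem 5.1:* Let $\beta=\min_v\lfloor B_v\rfloor$. Suppose a local policy has ratio $c$ on integer instances with parameters $n,\lceil B\rceil,2T$. Then there is a local policy with the same forecast whose ratio on real instances with parameters $n,B,T$ is $c(\beta+2)/\beta\le3c$.

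*Proof:* Each sensor simulates an integer instance with capacity $\lceil B_v\rceil$ and cumulative harvest $\lfloor H_v(t)\rfloor$. In $T$ slots it gains at least $\lfloor B_v\rfloor\ge\lceil B_v\rceil/2$ units, so $2T$ is a recharge bound. By (1) and integrality, every 0/1 schedule feasible in the real instance is feasible in the simulation. The simulated optimum is thus at least $\mathrm{OPT}$.

The sensor follows its simulated schedule, but skips two out of every $\lfloor B_v\rfloor+2$ consecutive activations. The skipping pattern is periodic, with an independent uniform phase.

To check feasibility, let $g=\lfloor B_v+H(t)-H(s)\rfloor\ge\lfloor B_v\rfloor$. By (1), the simulated schedule has at most $g+2$ activations in $[s,t]$. Any $g+2$ consecutive positions of the pattern include two skips, so at most $g$ activations remain. The first condition in (1) holds because $\lfloor H\rfloor\le H$.

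Each activation is kept with probability at least $\beta/(\beta+2)$, and (2) completes the proof. ■

The optimal ratio therefore remains $\Theta(\ln R/\ln\ln R)$ for real-valued energy and large $R$.

*Random harvests.* The upper bounds hold for each harvest sequence. They therefore hold for any random harvest that meets the stated assumptions and is independent of the sensors' random bits, whatever its correlations across time and sensors. The lower bound uses a renewal process, and it applies even when the policy knows the law of that process.

*Why windows matter.* Theorem 4.2 depends on the windows being intervals. Suppose instead that each of $r^2$ sensors had one token, usable in one private slot or in any of $r$ common slots. Let $U(S)=\min\{1,|S|\}$. Uniform choices cover fewer than $2r$ slots in expectation, while the optimum covers $r^2$.

## VI. Related Work

Kar, Krishnamurthy and Jaggi [2], [3] analyze threshold activation policies under stochastic recharge models. Tang et al. [1] treat multi-target submodular utilities with identical periodic sensors. For a single period, a uniformly random assignment obtains $1-1/e$, both for coverage [4] and for general monotone submodular utilities [5].

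The closest result to Theorem 4.2 is due to Papadigenopoulos and Caramanis [6]. They let each element have its own constant recharge time, and obtain $1-1/e$ up to an additive term with a schedule that ignores the utility. Their constant is better than ours. Their proof bounds the optimum through the fixed activation frequencies, which are not available when harvests vary over time. With full information, the feasible schedules of our integer model form a transversal matroid by Lemma 2.1(ii). The centralized algorithm of Calinescu et al. [7] then gives $1-1/e$.

For a single transmitter with a concave reward, fixed-fraction policies are near-optimal under i.i.d. harvests [8], [9]. Forecast windows are studied in [10], and competitive analysis under arbitrary arrivals in [11]. Balseiro, Kroer and Kumar [12] consider a fixed stock of resources and a horizon known only to lie in $[\tau_1,\tau_2]$. They show that the best ratio is $\ln(\tau_2/\tau_1)$ up to lower-order logarithmic factors. Thus a roughly logarithmic lower bound was known in a related centralized setting. Our contribution on this side is the dependence on $n,B,T,W$, the leading constant, and a matching policy that uses no coordination.

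Several ingredients have earlier sources. Lemma 4.1 is modeled on the Hardy–Littlewood maximal inequality [13], and its acceptance rules play the role of the classical covering lemmas. Spreading a job evenly over its window is the Average Rate rule of Yao, Demers and Shenker [14]. Bansal, Kimbrel and Pruhs [15] use a Hardy–Littlewood inequality to analyze speed scaling. Accepting an element when its marginal utility is twice its cost appears in Nikolakaki, Ene and Terzi [16]. The differential inequality in Theorem 4.2 is in the style of [5], [7]. Choosing a random scale is the classify-and-randomly-select method [17], and the rounding in Algorithm 3 is systematic sampling [18].

## VII. Conclusion

For a fixed monotone submodular utility, sensors that see only their own harvest obtain a constant fraction of the optimum if they can forecast one recharge time ahead. With much shorter forecasts and integer energy units, they match the best centralized competitive ratio to leading order. Two constants remain open. One is the best fraction a local policy can guarantee with a full forecast, which we have shown to be at least $1/4$ for integer energy. The other is the leading constant for real-valued energy, which we have determined only within a factor of 3.

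## Appendix

*Proof of Lemma 2.1:* Unrolling the battery recursion gives
$$b(t)=\min\Bigl\{H(t)-x([1,t-1]),\ \min_{s\le t}\bigl(B_v+H(t)-H(s)-x([s,t-1])\bigr)\Bigr\}.$$
This proves (i).

For the converse in (ii), note that at most $H(t)$ tokens have windows meeting $[1,t]$. A token whose window meets $[s,t]$ satisfies $H(s)-B_v<k\le H(t)$. Hence (1) holds.

For the remaining claims, represent token $k$ by the real segment $(k-1,k]$, and spend the oldest energy first. Put $a(t)=H(t)-b(t)$. Then
$$a(1)=\max\{0,H(1)-B_v\},\qquad a(t+1)=\max\{a(t)+x(t),\ H(t+1)-B_v\}.$$
Say that slot $t$ *consumes* the segment $(a(t),a(t)+x(t)]$. The consumed segments are disjoint, and the one for slot $t$ lies in $(H(t)-B_v,H(t)]$. By integrality, a slot that consumes part of token $k$ belongs to $I_k$.

If $x$ is a 0/1 vector, each $a(t)$ is an integer, so each active slot consumes exactly one token. This completes (ii).

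Now suppose that $x(t)=b(t)$ for some $t\in I_k$. Then $a(t)+x(t)=H(t)\ge k$. By the recursion for $a$, every point of $(0,H(t)]$ not consumed by slot $t$ is at most $H(t)-B_v\le k-1$. Thus token $k$ is consumed entirely, and only by slots of $I_k$. The slots of $C$ consume total length $x(C)$, which proves (iii). ■

*Proof of Lemma 4.4:* Let $C$ start in slot $a$. By maximality, either $a=1$ or $y^{j+1}$ empties the battery in slot $a-1$. In both cases,
$$b^{j+1}(a)=\min\{B_v,h(a)\}\le b^j(a).$$
For a schedule $y(t)=\min\{\mu,b(t)\}$ and $t\ge a$, put $Y(t)=y([a,t])$ and $Z(t)=Y(t-1)+b(t)$, with $Y(a-1)=0$. Then $Z(a)=b(a)$, and
$$Y(t)=\min\{Y(t-1)+\mu,\ Z(t)\},\qquad Z(t+1)=\min\{Y(t)+B_v,\ Z(t)+h(t+1)\}.$$
By induction, $Y(t)$ is nondecreasing in both $\mu$ and $b(a)$. Hence $y^j(C)\ge y^{j+1}(C)=\mu_{j+1}|C|$. ■
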